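# Sobolev Kernels over Hyperspheres through Gamma Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubbert, Porcu, Oates and Girolami gave the $d$-Schoenberg sequences, their rates of decay and the associated Sobolev spaces for the Matérn, $\mathcal F$ and generalised Wendland kernels on $\mathbb S^d$. We give a short proof of these results. The Matérn and $\mathcal F$ kernels are gamma mixtures of Gaussians of one common type. For every such mixture, Rodrigues' formula and one change of variable trap the coefficients between two multiples of a Beta integral. This gives the exact asymptotics of both families at once, for every smoothness parameter and with a relative error bound free of the dimension. The Wendland rate follows by comparison with the Matérn rate, and the closed forms follow by termwise integration.

## 1 Introduction

The purpose of this paper is to identify, by elementary means, the Hilbert spaces reproduced by three families of kernels on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. A kernel that depends only on geodesic distance has a Gegenbauer expansion with coefficients $b_{m,d}$. If these are comparable to $(1+m)^{-1-2\nu}$, it reproduces the Sobolev space of order $\nu+d/2$. Can this rate, and its constant, be found without first computing the coefficients? For the families considered here, it can.

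### 1.1 Motivation: Cubature and Rates of Decay

Error bounds for kernel cubature, including those for the Riemann–Stein method of Barp et al. (2022), depend on the Sobolev order of the kernel. Hubbert et al. (2022) supply this order, together with a closed form and a decay rate for $b_{m,d}$, in their Proposition 5.2 (Matérn), Proposition 5.4 ($\mathcal F$-family) and Theorem 5.5 (generalised Wendland).

Their proofs compute the coefficients first and estimate them afterwards. The Matérn case uses the squared Bessel formula of Narcowich and Ward (2002), two tabulated integrals and two large-parameter expansions of ${}_1F_2$ functions. The $\mathcal F$ case writes a ${}_4F_3$ as an integral of a ${}_3F_2$ and expands the latter for large parameters. The Wendland case is taken from Hubbert and Jäger (2023), who work with Kampé de Fériet series and asymptotic expansions of ${}_2F_3$ functions.

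Parts of these results can be reached in other ways. The closest work to ours is Narcowich, Sun and Ward (2007). They find the Sobolev order of a restricted Euclidean kernel from its Fourier transform, and they study the coefficients of Gaussian mixtures through the mixing measure. Geifman et al. (2020) treat the Matérn kernel with $\nu=1/2$ by estimating the squared Bessel integral. Bietti and Bach (2021) prove a general theorem that converts differentiable endpoint expansions into asymptotics of the coefficients, for non-integer $\nu$. Our argument needs no Bessel integrals and no endpoint expansions, and its decay estimates treat integer $\nu$ like any other.

### 1.2 Contribution

**One Inequality for Two Families.** Theorem 4.2 bounds the coefficients of a gamma mixture from both sides. Its proof is integration by parts, a substitution and Jensen's inequality. The Matérn and $\mathcal F$ asymptotics are special cases, and each constant comes from a single moment.

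**Restricted Kernels.** The Wendland rate follows by comparing spectral densities with those of Matérn kernels. Like Hubbert et al. (2022), we take as known that the Wendland functions are positive definite. We prove every decay estimate that we use.

**Closed Forms.** All three hypergeometric formulae are obtained by integrating a series termwise, and none is needed for the rates. Two of the printed formulae need a small amendment, recorded in Section 5.

Section 2 collects textbook material, and Section 3 links decay rates to Sobolev spaces. Section 4 contains the general argument and Section 5 applies it, keeping the numbering of the three results of Hubbert et al. (2022). Section 6 is a brief discussion. The closed forms and the Wendland calculation are in the Appendix.

## 2 Background

Fix an integer $d\ge1$. For $\xi,\eta\in\mathbb S^d$ at geodesic distance $\theta$, put
$$h=\frac d2,\qquad u=\frac{1-\cos\theta}{2}=\frac{\|\xi-\eta\|^2}{4}\in[0,1].$$
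We write isotropic kernels as $K(\xi,\eta)=\psi(\theta)=g(u)$. The class $\Psi_d$ consists of the continuous $\psi$ with $\psi(0)=1$ for which $K$ is positive definite, and $\Psi_\infty=\bigcap_d\Psi_d$.

Let $R_m(u)$ be the Gegenbauer polynomial of degree $m$ and index $(d-1)/2$ in the variable $1-2u$, scaled so that $R_m(0)=1$. For $d=1$ this means $R_m=\cos m\theta$. By Schoenberg (1942), members of $\Psi_d$ and of $\Psi_\infty$ have the respective expansions
$$\psi(\theta)=\sum_{m\ge0}b_{m,d}R_m(u),\qquad \psi(\theta)=\sum_{m\ge0}b_m\cos^m\theta,$$
with nonnegative coefficients that sum to one. These are the *$d$-Schoenberg* and *Schoenberg* sequences.

### 2.1 Harmonic Analysis on Spheres

The facts in this subsection are in Dai and Xu (2013, Chapter 1 and Appendix B). Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Let $\mathcal Y_{m,n}$, $1\le n\le N_{m,d}$, be a real $\sigma$-orthonormal basis of the spherical harmonics of degree $m$. Here $N_{0,d}=1$ and $N_{m,d}=(2m+d-1)\frac{(m+d-2)!}{(d-1)!\,m!}$ for $m\ge1$. We set
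$$D_{m,d}=\frac{\Gamma(d)}{\Gamma(h)}N_{m,d}\sim\frac{2m^{d-1}}{\Gamma(h)},$$
where $\sim$ means that the ratio tends to one as $m\to\infty$. The addition formula and Rodrigues' formula are
$$\sum_n\mathcal Y_{m,n}(\xi)\mathcal Y_{m,n}(\eta)=N_{m,d}R_m(u),\qquad R_m(u)[u(1-u)]^{h-1}=\frac{\Gamma(h)}{\Gamma(m+h)}\frac{\mathrm d^m}{\mathrm du^m}[u(1-u)]^{m+h-1}.$$
The $R_m$ are orthogonal for the $\mathrm{Beta}(h,h)$ law, with squared norms $1/N_{m,d}$. Hence the coefficient of $R_m$ in a continuous function $g$ is
$$b_{m,d}[g]=\frac{D_{m,d}}{\Gamma(m+h)}\int_0^1g(u)\,\frac{\mathrm d^m}{\mathrm du^m}[u(1-u)]^{m+h-1}\,\mathrm du. \tag{1}$$
By the Funk–Hecke formula it is also
$$b_{m,d}[g]=N_{m,d}\iint K(\xi,\eta)\,\mathcal Y_{m,1}(\xi)\mathcal Y_{m,1}(\eta)\,\mathrm d\sigma(\xi)\,\mathrm d\sigma(\eta). \tag{2}$$

### 2.2 Special Functions

We write $B$ for the Beta function, $(x)_j=x(x+1)\cdots(x+j-1)$, and
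$${}_pF_q(a_1,\dots,a_p;\,c_1,\dots,c_q;\,z)=\sum_{j\ge0}\frac{(a_1)_j\cdots(a_p)_j}{(c_1)_j\cdots(c_q)_j}\frac{z^j}{j!}.$$
We use the relation $\Gamma(m+x)/\Gamma(m+y)\sim m^{x-y}$ and the duplication formulae
$$\sqrt\pi\,\Gamma(2x)=2^{2x-1}\Gamma(x)\Gamma(x+\tfrac12),\qquad (x)_{2j}=4^j(\tfrac x2)_j(\tfrac{x+1}2)_j. \tag{3}$$

For $a>0$, $G_a$ denotes a random variable with density $t^{a-1}e^{-t}/\Gamma(a)$ on $(0,\infty)$. Gamma variables that appear together are independent of one another. For $p>-a$ and $x\ge0$,
$$\mathbb E\big[G_a^{\,p}e^{-xG_a}\big]=\frac{\Gamma(a+p)}{\Gamma(a)}(1+x)^{-a-p}. \tag{4}$$

## 3 Native Spaces on Spheres

Let $\psi\in\Psi_d$ have all $b_{m,d}>0$, and put $\widehat\psi_m=b_{m,d}/N_{m,d}$. For $f\in L_2(\sigma)$ let $\widehat f_{m,n}=\int f\,\mathcal Y_{m,n}\,\mathrm d\sigma$. The native space $N_\psi$ and the Sobolev space $W_2^\beta(\mathbb S^d)$ are the Hilbert spaces defined by the norms
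$$\|f\|_\psi^2=\sum_{m,n}\frac{|\widehat f_{m,n}|^2}{\widehat\psi_m},\qquad \|f\|_{W_2^\beta}^2=\sum_{m,n}(1+m)^{2\beta}|\widehat f_{m,n}|^2.$$
The following link between them is standard.

**Lemma 3.1.** *The space $N_\psi$ has reproducing kernel $K$. If $m^{1+2s}b_{m,d}$ lies between two positive constants for all large $m$, then $N_\psi=W_2^{s+d/2}(\mathbb S^d)$ with equivalent norms.*

*Proof.* The addition formula gives $\sum_n\widehat\psi_m\mathcal Y_{m,n}(\xi)^2=b_{m,d}$, which is summable in $m$. By Cauchy–Schwarz, the Fourier series of each $f\in N_\psi$ therefore converges uniformly. The function $K(\xi,\cdot)$ has coefficients $\widehat\psi_m\mathcal Y_{m,n}(\xi)$, so it lies in $N_\psi$ and its inner product with $f$ is $f(\xi)$. Under the decay hypothesis, the positive sequence $(1+m)^{2s+d}\widehat\psi_m$ is bounded away from $0$ and $\infty$, so the two norms are equivalent. ∎

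## 4 Quantifying Smoothness through Derivatives

We begin by moving the derivatives in (1) onto $g$. This step is classical; see Berg, Peron and Porcu (2018) and Bilyk et al. (2023) for recent uses.

**Lemma 4.1.** *Let $g$ be continuous on $[0,1]$ and smooth on $(0,1]$, with $u^kg^{(k)}(u)$ bounded for each $k$. Then*
$$b_{m,d}[g]=\frac{D_{m,d}}{\Gamma(m+h)}\int_0^1(-1)^mg^{(m)}(u)\,[u(1-u)]^{m+h-1}\,\mathrm du. \tag{5}$$

*Proof.* Integrate (1) by parts $m$ times. The boundary terms have the form $g^{(k)}(u)\,O([u(1-u)]^{h+k})$ with $0\le k<m$, so they vanish at both ends. ∎

### 4.1 Gamma mixtures

> **The Mixture.** For $\nu>0$ and a random variable $Z>0$ independent of $G_\nu$, define
> $$\psi(\theta)=g(u)=\mathbb E\,e^{-uZ/G_\nu}. \tag{6}$$

This is a mixture of Gaussian kernels in $\|\xi-\eta\|$, so $\psi\in\Psi_\infty$.

**Theorem 4.2.** *Every $d$-Schoenberg coefficient of (6) is positive, and for $m>\nu+1$,*
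$$\mathbb E\big[Z^\nu e^{-Z/(m-\nu-1)}\big]\le\frac{b_{m,d}}{a_{m,d}}\le\mathbb E[Z^\nu],\qquad\text{where}\quad a_{m,d}=D_{m,d}\frac{\Gamma(\nu+h)\,\Gamma(m-\nu)}{\Gamma(\nu)\,\Gamma(m+\nu+d)}. \tag{7}$$
*If $\mathbb E[Z^\nu]<\infty$, then*
$$b_{m,d}\sim\frac{2\,\Gamma(\nu+\frac d2)}{\Gamma(\nu)\Gamma(\frac d2)}\,\frac{\mathbb E[Z^\nu]}{m^{1+2\nu}}, \tag{8}$$
*and $N_\psi$ has reproducing kernel $K$ and is norm equivalent to $W_2^{\nu+d/2}(\mathbb S^d)$.*

*Proof.* For $x,u>0$ we have $0<x^me^{-ux}\le m!\,u^{-m}$. So we may differentiate (6) under the expectation, Lemma 4.1 applies, and the integrand in (5) is positive. Thus $b_{m,d}>0$.

Let $m>\nu+1$. The substitution $t=uZ/s$ gives
$$\begin{aligned}(-1)^mg^{(m)}(u)&=\frac1{\Gamma(\nu)}\,\mathbb E\int_0^\infty\Big(\frac Zt\Big)^me^{-uZ/t}\,t^\nu e^{-t}\,\frac{\mathrm dt}t\\&=\frac{u^{\nu-m}}{\Gamma(\nu)}\,\mathbb E\int_0^\infty Z^\nu e^{-uZ/s}\,s^{m-\nu}e^{-s}\,\frac{\mathrm ds}s\\&=\frac{\Gamma(m-\nu)}{\Gamma(\nu)}\,u^{\nu-m}\;\mathbb E\big[Z^\nu e^{-uZ/G_{m-\nu}}\big],\end{aligned} \tag{9}$$
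with $G_{m-\nu}$ independent of $Z$. The last expectation is at most $\mathbb E[Z^\nu]$. Since $u\le1$ and $\mathbb E[1/G_{m-\nu}]=1/(m-\nu-1)$, Jensen's inequality for fixed $Z$ shows that it is at least $\mathbb E[Z^\nu e^{-Z/(m-\nu-1)}]$. Insert these two bounds in (5). The integral that remains is
$$\int_0^1u^{\nu+h-1}(1-u)^{m+h-1}\,\mathrm du=\frac{\Gamma(\nu+h)\Gamma(m+h)}{\Gamma(m+\nu+d)},$$
which proves (7).

By monotone convergence the lower bound in (7) tends to the upper bound. Also $D_{m,d}\Gamma(m-\nu)/\Gamma(m+\nu+d)\sim2m^{-1-2\nu}/\Gamma(h)$. This proves (8), and Lemma 3.1 gives the last assertion. ∎

### 4.2 Projecting $\Psi_\infty$ to $\Psi_d$

Lemma 4.1 also yields the projection operator of Hubbert et al. (2022). They derive it from connection coefficients in Bingham (1973); see also Azevedo and Menegatto (2014). We need it only for the closed form of the $\mathcal F$-family. Put
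$$C_{m,d}=\frac{2^m\,m!\,\Gamma(m+h)}{\Gamma(2m+d)}D_{m,d}=\frac{\sqrt\pi\;\Gamma(m+d-1)}{2^{m+d-2}\,\Gamma(\frac d2)\,\Gamma(m+\frac{d-1}2)}.$$
The second form follows from (3), and is read as $1$ when $(m,d)=(0,1)$.

**Proposition 4.3.** *If $\psi\in\Psi_\infty$ has Schoenberg sequence $\{b_m\}$, then*
$$b_{m,d}=\frac{C_{m,d}}{m!}\sum_{j\ge0}\frac{(m+2j)!\;b_{m+2j}}{4^j\,j!\,(m+\frac{d+1}2)_j}. \tag{10}$$

*Proof.* The series $g=\sum_n b_n(1-2u)^n$ converges uniformly, so it suffices to apply (5) to each $(1-2u)^n$. The result is zero if $n<m$, and by symmetry also if $n-m$ is odd. For $n=m+2j$, the signed $m$th derivative is $2^m\frac{(m+2j)!}{(2j)!}(1-2u)^{2j}$. The substitution $v=(1-2u)^2$ gives
$$\int_0^1(1-2u)^{2j}[u(1-u)]^{m+h-1}\,\mathrm du=B(m+h,m+h)\,\frac{(\frac12)_j}{(m+h+\frac12)_j}.$$
Now use $(2j)!=4^jj!\,(\frac12)_j$. ∎

### 4.3 Restricting radial kernels

The next lemma is needed only for the Wendland family. It is a form of the restriction principle of Narcowich, Sun and Ward (2007), with Theorem 4.2 providing the kernels for comparison.

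**Lemma 4.4.** *Let $s,c_1,c_2>0$. Let $\rho\ge0$ be continuous on $[0,\infty)$, with $c_1\le t^{2s+d+1}\rho(t)\le c_2$ for all large $t$. Then the kernel*
$$K(\xi,\eta)=\int_{\mathbb R^{d+1}}\rho(\|\omega\|)\,e^{i\omega^\top(\xi-\eta)}\,\mathrm d\omega$$
*has all $b_{m,d}>0$. Moreover, for some $\kappa>0$ depending only on $s$ and $d$,*
$$\kappa c_1+o(1)\le m^{1+2s}\,b_{m,d}\le\kappa c_2+o(1).$$

*Proof.* By (2) and Fubini's theorem,
$$b_{m,d}=N_{m,d}\int_{\mathbb R^{d+1}}\rho(\|\omega\|)\,\Big|\int e^{i\omega^\top\xi}\,\mathcal Y_{m,1}(\xi)\,\mathrm d\sigma(\xi)\Big|^2\mathrm d\omega. \tag{11}$$
The inner integral is the Fourier transform of a nonzero, compactly supported signed measure. It is therefore real analytic and vanishes on no nonempty open set, so $b_{m,d}>0$.

Let $\rho_s(t)=(1+t^2)^{-s-(d+1)/2}$. Take expectations in the Gaussian integral
$$e^{-u/G_s}=(G_s/\pi)^{(d+1)/2}\int e^{-G_s\|\omega\|^2}e^{i\omega^\top(\xi-\eta)}\,\mathrm d\omega.$$
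By (4), the kernel generated by $\rho_s$ is a positive multiple of (6) with $\nu=s$ and $Z=1$. By (8) its coefficients are $\sim\kappa m^{-1-2s}$, and those generated by $\rho_{s+1}$ are $O(m^{-3-2s})$.

Since $t^{-2s-d-1}=\rho_s(t)+O(\rho_{s+1}(t))$ as $t\to\infty$, a large enough constant $L$ gives
$$c_1\rho_s-L\rho_{s+1}\le\rho\le c_2\rho_s+L\rho_{s+1}\quad\text{on }[0,\infty).$$
The right side of (11) is linear and monotone in $\rho$, and the result follows. ∎

## 5 Parameterised Families and their Sobolev Spaces

For each family we state (1) the closed form of the $d$-Schoenberg sequence, (2) its rate of decay and (3) the native space.

### 5.1 The Matérn Class

For $\nu,\alpha>0$, and with $\mathcal K_\nu$ the modified Bessel function of the second kind, let
$$\psi_{\mathcal M}(\theta)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac r\alpha\Big)^\nu\mathcal K_\nu\Big(\frac r\alpha\Big),\qquad r=\|\xi-\eta\|=2\sqrt u.$$

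**Lemma 5.1.** *The function $\psi_{\mathcal M}$ is the mixture (6) with $Z=\alpha^{-2}$.*

*Proof.* Put $z=r/\alpha$ in the standard representation $2(z/2)^\nu\mathcal K_\nu(z)=\int_0^\infty e^{-t-z^2/(4t)}t^{\nu-1}\,\mathrm dt$ (Olver et al., 2010, 10.32.10, with $\mathcal K_{-\nu}=\mathcal K_\nu$). ∎

**Proposition 5.2.** *Let $\nu,\alpha>0$.*

1. *If $\nu$ is not an integer, then*
$$\begin{aligned}b_{m,d}=\frac{D_{m,d}}{\Gamma(\nu)}\bigg\{&\frac{\Gamma(m-\nu)\Gamma(\nu+h)}{\alpha^{2\nu}\,\Gamma(m+\nu+d)}\,{}_1F_2\big(\nu+h;\ \nu+1-m,\ m+\nu+d;\ \alpha^{-2}\big)\\+\,&\frac{\Gamma(\nu-m)\Gamma(m+h)}{\alpha^{2m}\,\Gamma(2m+d)}\,{}_1F_2\big(m+h;\ m+1-\nu,\ 2m+d;\ \alpha^{-2}\big)\bigg\}.\end{aligned} \tag{12}$$
*At integer $\nu$, the coefficient is the limit of this expression.*
2. *As $m\to\infty$,*
$$b_{m,d}\sim\frac{2}{\alpha^{2\nu}}\,\frac{\Gamma(\nu+\frac d2)}{\Gamma(\nu)\Gamma(\frac d2)}\,\frac1{m^{1+2\nu}}.$$
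3. *The space $N_{\psi_{\mathcal M}}$ is reproduced by $\psi_{\mathcal M}$ and is norm equivalent to $W_2^{\nu+d/2}(\mathbb S^d)$.*

*Proof.* Statements 2 and 3 are Theorem 4.2 with $\mathbb E[Z^\nu]=\alpha^{-2\nu}$. Statement 1 is proved in the Appendix. ∎

> **Remark.** After duplication and reflection, (12) agrees with the formula in the 2022 preprint of Hubbert et al. except for one factor. In their second term, $(2\alpha)^m$ should read $(2\alpha)^{2m}\sin\pi\nu$. Their derivation also assumes that $\nu$ is not an integer.

### 5.2 The $\mathcal F$-Class

For $\tau,\alpha,\nu>0$, Alegría et al. (2021) introduced
$$\psi_{\mathcal F}(\theta)=\frac{B(\alpha,\nu+\tau)}{B(\alpha,\nu)}\,{}_2F_1(\tau,\alpha;\ \alpha+\nu+\tau;\ \cos\theta).$$
Its Schoenberg sequence is
$$b_m=\frac{B(\alpha,\nu+\tau)}{B(\alpha,\nu)}\,\frac{(\tau)_m(\alpha)_m}{(\alpha+\nu+\tau)_m\,m!}=\frac{(\tau)_m}{m!}\,\frac{B(\alpha+m,\nu+\tau)}{B(\alpha,\nu)}. \tag{13}$$
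They construct $\psi_{\mathcal F}$ as a Beta mixture of negative binomial generating functions. Combining this with the classical gamma representation of the negative binomial law puts it in the form (6).

**Proposition 5.3.** *The function $\psi_{\mathcal F}$ is the mixture (6) with $Z=2G_\tau G_\alpha$.*

*Proof.* Let $x=\cos\theta=1-2u$. The variable $V=G_\alpha/(G_\alpha+G_\nu)$ has the $\mathrm{Beta}(\alpha,\nu)$ law, and $G_\alpha/G_\nu=V/(1-V)$. Integrating out $G_\tau$ by (4), we get
$$\mathbb E\,e^{-(1-x)G_\tau G_\alpha/G_\nu}=\mathbb E\Big[\Big(\frac{1-V}{1-xV}\Big)^{\tau}\Big]=\sum_{m\ge0}\frac{(\tau)_m}{m!}\,\mathbb E\big[V^m(1-V)^\tau\big]\,x^m.$$
The binomial series is dominated by the case $x=1$, which justifies the interchange. The coefficients are those in (13). ∎

**Proposition 5.4.** *Let $\tau,\alpha,\nu>0$.*

1. *The $d$-Schoenberg sequence of $\psi_{\mathcal F}$ is*
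$$b_{m,d}=C_{m,d}\,b_m\;{}_4F_3\Big(\tfrac{\alpha+m}2,\tfrac{\alpha+m+1}2,\tfrac{\tau+m}2,\tfrac{\tau+m+1}2;\ \tfrac{\alpha+\nu+\tau+m}2,\tfrac{\alpha+\nu+\tau+m+1}2,m+\tfrac{d+1}2;\ 1\Big).$$
2. *As $m\to\infty$,*
$$b_{m,d}\sim\frac{\Gamma(\nu+\alpha)\Gamma(\nu+\tau)}{\Gamma(\alpha)\Gamma(\nu)\Gamma(\tau)}\,\frac{2^{\nu+1}\Gamma(\nu+\frac d2)}{\Gamma(\frac d2)}\,\frac1{m^{1+2\nu}}.$$
3. *The space $N_{\psi_{\mathcal F}}$ is reproduced by $\psi_{\mathcal F}$ and is norm equivalent to $W_2^{\nu+d/2}(\mathbb S^d)$.*

*Proof.* Statements 2 and 3 are Theorem 4.2, because (4) gives
$$\mathbb E[Z^\nu]=2^\nu\,\frac{\Gamma(\tau+\nu)}{\Gamma(\tau)}\,\frac{\Gamma(\alpha+\nu)}{\Gamma(\alpha)}.$$
Statement 1 is proved in the Appendix. ∎

### 5.3 The Generalised Wendland Family

For $\alpha,\nu,\epsilon>0$, let $\psi_{\mathcal W}(\theta)=\mathcal W(\epsilon\|\xi-\eta\|)$, where
$$\mathcal W(r)=\frac1{B(2\alpha,\nu+1)}\int_r^1(1-t)^\nu\,t\,(t^2-r^2)^{\alpha-1}\,\mathrm dt\quad(0\le r\le1)$$
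and $\mathcal W(r)=0$ for $r>1$. When $\nu\ge\alpha+(d+2)/2$, the continuous function $\mathcal W(\|\cdot\|)$ is positive definite on $\mathbb R^{d+1}$ (Zastavnyi, 2006; Chernih and Hubbert, 2014). This is what makes $\psi_{\mathcal W}$ a kernel, and it is the only property of the family that we quote.

**Theorem 5.5.** *Let $\alpha,\epsilon>0$ and $\nu\ge\alpha+(d+2)/2$. Put $\lambda=\alpha+(d+1)/2$.*

1. *If $\epsilon\ge1/2$, then*
$$b_{m,d}=\frac{D_{m,d}\,\Gamma(2\alpha+\nu+1)\,\Gamma(\lambda)}{\epsilon^d\,\Gamma(\alpha+\frac12)\,\Gamma(2\lambda+\nu)}\;{}_3F_2\Big(1-m-h,\ m+h,\ \lambda;\ \lambda+\tfrac\nu2,\ \lambda+\tfrac{\nu+1}2;\ \tfrac1{4\epsilon^2}\Big). \tag{14}$$
2. *For every $\epsilon>0$ there are constants $0<\mathcal A_1<\mathcal A_2$ such that*
$$\frac{\mathcal A_1\,\epsilon^{2\alpha+1}}{(1+m)^{2+2\alpha}}\le b_{m,d}\le\frac{\mathcal A_2\,\epsilon^{2\alpha+1}}{(1+m)^{2+2\alpha}},\qquad m\ge0.$$
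*For $m$ beyond a threshold depending on $\epsilon$, the constants can be chosen independently of $\epsilon$.*
3. *The space $N_{\psi_{\mathcal W}}$ is reproduced by $\psi_{\mathcal W}$ and is norm equivalent to $W_2^{\alpha+1/2+d/2}(\mathbb S^d)$.*

*Proof.* The three statements are proved in the Appendix. ∎

> **Remark.** Hubbert and Jäger (2023) assume $\epsilon\ge1/2$, and Hubbert et al. (2022) quote their formula without this condition. It cannot be dropped from Statement 1. For $d=2$ and $m=0$, the right side of (14) is a positive multiple of $\epsilon^{-2}$, whereas $b_{0,2}\le1$.

## 6 Discussion

The Matérn and $\mathcal F$ kernels have the same native space for a simple reason. By Lemma 5.1 and Proposition 5.3, an $\mathcal F$ kernel is an average of chordal Matérn kernels with the same $\nu$ and a random length scale.

The argument also gives slightly more than the original statements. The two bounds in (7) do not involve $d$, so $b_{m,d}/a_{m,d}$ converges uniformly in the dimension. The moment condition in Theorem 4.2 is also necessary. If $\mathbb E[Z^\nu]=\infty$, then (7) gives $m^{1+2\nu}b_{m,d}\to\infty$, and testing on single harmonics shows that the norm equivalence fails.

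## Appendix

### Results for the Matérn kernel

**Proposition 5.2, Statement 1.** For $s\ge0$, formula (5) applied to $u^s$ is a Beta integral:
$$b_{m,d}[u^s]=D_{m,d}\,\frac{(-s)_m\,\Gamma(s+h)}{\Gamma(m+s+d)}. \tag{15}$$
For non-integer $\nu$, the series for $\mathcal K_\nu$ (Olver et al., 2010, 10.25.2 and 10.27.4) and the reflection formula give
$$g(u)=\frac1{\Gamma(\nu)}\sum_{k\ge0}\frac{(-1)^k}{k!}\Big\{\Gamma(-\nu-k)\Big(\frac u{\alpha^2}\Big)^{\nu+k}+\Gamma(\nu-k)\Big(\frac u{\alpha^2}\Big)^k\Big\},$$
uniformly on $[0,1]$. Apply (15) termwise. In the first part, $\Gamma(-\nu-k)(-\nu-k)_m=\Gamma(m-\nu-k)$. In the second, only the terms $k=m+j$ survive, and for them $(-k)_m=(-1)^mk!/j!$. Hence
$$b_{m,d}=\frac{D_{m,d}}{\Gamma(\nu)}\sum_{j\ge0}\frac{(-1)^j}{j!\,\alpha^{2j}}\Big\{\frac{\Gamma(m-\nu-j)\Gamma(\nu+h+j)}{\alpha^{2\nu}\,\Gamma(m+\nu+d+j)}+\frac{\Gamma(\nu-m-j)\Gamma(m+h+j)}{\alpha^{2m}\,\Gamma(2m+d+j)}\Big\}.$$
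Since $(-1)^j\Gamma(x-j)=\Gamma(x)/(1-x)_j$, this is (12). Finally, $g(u)\in[0,1]$ is continuous in $\nu$. By (1) and dominated convergence so is $b_{m,d}$, which covers integer $\nu$. ∎

### Results for the $\mathcal F$-family

**Proposition 5.4, Statement 1.** By (13),
$$(m+2j)!\;b_{m+2j}=m!\;b_m\,\frac{(\alpha+m)_{2j}\,(\tau+m)_{2j}}{(\alpha+\nu+\tau+m)_{2j}}.$$
Insert this in (10) and split the three symbols $(\cdot)_{2j}$ by (3). The powers of $4$ cancel, leaving the stated ${}_4F_3$. ∎

### Results for the generalised Wendland family

Both proofs use the moments of $\mathcal W$. For $p>0$, Fubini's theorem and (3) give
$$\begin{aligned}I(p):=\int_0^1\mathcal W(r)\,r^{p-1}\,\mathrm dr&=\frac{B(\frac p2,\alpha)\,B(2\alpha+p,\nu+1)}{2B(2\alpha,\nu+1)}\\&=\frac{\Gamma(2\alpha+\nu+1)}{\Gamma(\alpha+\frac12)}\cdot\frac{2^{p-1}\,\Gamma(\frac p2)\,\Gamma(\alpha+\frac{p+1}2)}{\Gamma(2\alpha+\nu+1+p)}.\end{aligned} \tag{16}$$

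**Theorem 5.5, Statement 1.** The binomial series for $(1-u)^{m+h-1}$ gives, for $0<u<1$,
$$\frac1{\Gamma(m+h)}\frac{\mathrm d^m}{\mathrm du^m}[u(1-u)]^{m+h-1}=\sum_{j\ge0}\frac{(1-m-h)_j\,(m+h)_j}{j!\;\Gamma(h+j)}\,u^{h+j-1}.$$
The terms eventually have one sign or vanish, and $g(u)=\mathcal W(2\epsilon\sqrt u)\ge0$. So we may integrate termwise in (1). Since $2\epsilon\ge1$, we have $\int_0^1g(u)\,u^{h+j-1}\,\mathrm du=2(2\epsilon)^{-d-2j}I(d+2j)$. By (16),
$$b_{m,d}=\frac{D_{m,d}\,\Gamma(2\alpha+\nu+1)}{\Gamma(\alpha+\frac12)}\sum_{j\ge0}\frac{(1-m-h)_j\,(m+h)_j\;\Gamma(\lambda+j)}{j!\;\Gamma(2\lambda+\nu+2j)\;\epsilon^{d+2j}}.$$
Splitting $(2\lambda+\nu)_{2j}$ by (3) gives (14). ∎

**Theorem 5.5, Statements 2 and 3.** Put $\mu=\alpha+1+h$, so that $\nu\ge\mu>1$. Define
$$\rho(\|\omega\|)=(2\pi)^{-d-1}\int_{\mathbb R^{d+1}}\mathcal W(\|x\|)\,e^{-i\omega^\top x}\,\mathrm dx.$$
This function is continuous, and it is nonnegative by Bochner's theorem. We claim that there are $c_1,c_2>0$ with
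$$c_1\le t^{2\mu}\rho(t)\le c_2\quad\text{for all large }t. \tag{17}$$
The estimate is known (Zastavnyi, 2006; Chernih and Hubbert, 2014). We prove it directly, through a Laplace transform familiar from the positivity theory of Fields and Ismail (1975).

For $\|\omega\|=t$, the mean of $e^{-i\omega^\top x}$ over $\|x\|=r$ is $\sum_j(-t^2r^2/4)^j/\big(j!\,(\frac{d+1}2)_j\big)$. Integrating termwise by (16), with $p=d+1+2j$, shows that $t^{2\mu}\rho(t)$ is a positive constant times $t^{1-\nu}H(t)$, where
$$H(t)=\sum_{j\ge0}\frac{(-1)^j(\mu)_j}{j!}\,\frac{t^{2\mu+\nu+2j-1}}{\Gamma(2\mu+\nu+2j)}=\frac1{2\pi i}\int_{2-i\infty}^{2+i\infty}\frac{e^{tz}\,\mathrm dz}{z^\nu(z-i)^\mu(z+i)^\mu}.$$
The powers are principal. The second equality follows by expanding $z^{-\nu-2\mu}(1+z^{-2})^{-\mu}$ binomially and inverting each power of $z$.

Let $\mathcal H$ be the Hankel loop at distance $1$ from the negative real axis, so that $\frac1{2\pi i}\int_{\mathcal H}e^ww^{-p}\,\mathrm dw=1/\Gamma(p)$. Our integrand is analytic off three horizontal cuts running left from $0$ and $\pm i$, and it is $O(e^{t\operatorname{Re}z}|z|^{-\nu-2\mu})$ at infinity. For $t>2$ we may therefore replace the line by the three loops $z=z_0+w/t$, with $w\in\mathcal H$ and $z_0\in\{0,\pm i\}$.

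On the loop about $z_0$, the reciprocal of the two factors belonging to the other branch points is bounded uniformly in $t$. As $t\to\infty$ it tends to $1$ if $z_0=0$, and to a number of modulus $2^{-\mu}$ if $z_0=\pm i$. By dominated convergence, the loop about $0$ contributes $(1+o(1))\,t^{\nu-1}/\Gamma(\nu)$. Each of the other two contributes a term of modulus $(2^{-\mu}+o(1))\,t^{\mu-1}/\Gamma(\mu)$. Whether $\nu>\mu$ or $\nu=\mu$, it follows that
$$\limsup_{t\to\infty}\big|\Gamma(\nu)\,t^{1-\nu}H(t)-1\big|\le2^{1-\mu}<1,$$
which proves (17).

Since $2\mu>d+1$, Fourier inversion shows that $\psi_{\mathcal W}$ is generated by the density $\epsilon^{-d-1}\rho(t/\epsilon)$. By (17), Lemma 4.4 applies with $s=\alpha+\frac12$ and with constants $c_1\epsilon^{2\alpha+1}$ and $c_2\epsilon^{2\alpha+1}$. This gives Statement 2 for large $m$, with $\mathcal A_1=\kappa c_1/2$ and $\mathcal A_2=2\kappa c_2$. The finitely many remaining coefficients are positive, so adjusting the constants covers every $m$. Statement 3 follows from Lemma 3.1. ∎
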